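\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eo}{\mathcal{E}_{\mathrm{opt}}}
\newcommand{\Et}{\mathcal{E}_{\mathrm{tr}}}

\begin{document}
\begin{frontmatter}

\title{Sharp Limits on Non-Intrusive Estimation of Reduced Basis Errors for Maps with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the error of a fixed input reduced basis can be estimated from training data alone. O'Leary-Roseberry et al.\ select the breadth of reduced basis residual networks using such errors, and remark that estimating the input truncation error calls for new model evaluations. We consider maps with $s$ bounded derivatives and a known Gaussian input distribution in dimension $d$. The data are $N$ independent noise-free samples, with derivatives up to order $k\le s$. For a basis of rank $r$ with $d-r>2s$, we find the minimax risk, up to constant factors, of estimating two quantities: the squared truncation error, and the squared error of the best ridge function. For the first, training data are always polynomially worse than freely chosen evaluations. For the second, they achieve the same rate if and only if $r\le 4s+4k(d-2s)/(d+2s)$. The lower bounds come from a multiscale construction in which the unresolved part of a smooth map plays the role of observation noise. For Lipschitz maps of a planar Mat\'ern field with covariance $(\delta I-\gamma\Delta)^{-2}$ and a fixed Karhunen--Lo\`eve rank, the first risk has order $(\log N)^{-1/2}$, even with Jacobian data. The second is $N^{-\min\{1/2,\,4/(r+4)\}+o(1)}$ from values, and $N^{-\min\{1/2,\,4/r\}+o(1)}$ from values and Jacobians.
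\end{abstract}

\end{frontmatter}

\section{Introduction}

We study what a training set reveals about the error committed by reducing the input of a parametric map $m\mapsto q$, where $m\sim\nu$. A reduced basis surrogate sees $m$ only through a rank $r$ projection $Pm$. No amount of training recovers what the projection discards, so it is useful to measure this loss before the network is built. Each evaluation of $q$ may require a PDE solve, and one would like to make the measurement \emph{non-intrusively}, using only the samples already computed for training.

This question arises in the adaptive reduced basis ResNet framework of O'Leary-Roseberry, Du, Chaudhuri, Martins, Willcox and Ghattas \cite{source}. In Section 4.1 of that work, the authors observe that a sample average estimates the output projection error of proper orthogonal decomposition (POD). They state that the input error $\|q-q\circ P\|_{L^2_\nu}$, for Karhunen--Lo\`eve (KLE) and active subspace (AS) bases, cannot be estimated without further queries. Certainly the sample average is unavailable, since $q(Pm_i)$ has not been computed. This leaves open whether another estimator could succeed. It might exploit the regularity of $q$, the absence of noise, the known values of the discarded inputs, or the Jacobians that AS already requires.

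We answer this question with matching upper and lower bounds. They separate the truncation error from the error of the best function of $Pm$, which is the quantity that limits a trained network. When the rank is small relative to the input dimension, the difficulty of estimating the former is governed by the number of \emph{discarded} inputs. The difficulty of estimating the latter is governed by the number of \emph{retained} inputs.

\subsection{Relevant work}

A priori bounds on input reduction errors by trailing eigenvalue sums are given in \cite{BHKS,Zahm}. The effect of sampling on the computed bases is analyzed in \cite{BHKS,Lam,Luo}, and the sample complexity of learning an entire Lipschitz operator under a Gaussian measure is studied in \cite{AGM}. Our concern is the value of the error for a given map and basis.

In sensitivity analysis, the squared error of the best ridge function is an unnormalized total Sobol' index; its relation to freezing inputs is discussed in \cite{Sobol}. Estimators from a single independent sample use nearest neighbors \cite{DGLW}, ranks \cite{GGKL}, or high-order kernels \cite{DaVeiga}. The last of these attain the rate $N^{-1/2}$ when the regression function has smoothness greater than $r/2$. These methods treat the discarded inputs as unobserved noise. For statistical models with noise, the exponent $\min\{1/2,4s/(r+4s)\}$ for quadratic functionals is classical \cite{BR,Robins08,Robins09}. It reappears below for value data in infinite input dimension, and we do not claim that upper bound as new. The classical lower bounds do not apply to a smooth deterministic map whose inputs are all observed. Indeed, the rates we obtain for this error in finite dimension are strictly faster.

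We use several established ideas. Combining an approximation with Monte Carlo correction, and the matching lower bound by random signs, go back to Bakhvalov; see \cite{Novak}, and \cite{Blanchet} for moments of a function. Approximation from random points without logarithmic loss is studied in \cite{KS}, and the benefit of derivative observations in regression in \cite{HY}. Bilinear series estimators and hyperbolic frequency cutoffs appear in \cite{Robins08}. The comparison of mixtures over random signs follows the approach of \cite{Robins09,Tsybakov}.

\subsection{Contributions}

Theorem \ref{thm:finite} gives the minimax risks for both squared errors, without logarithmic gaps. It covers every integer smoothness $s$ and every order $k\le s$ of derivative data, provided more than $2s$ inputs are discarded. It also gives the risk for freely chosen evaluations, and hence determines exactly when they improve the rate. To our knowledge, the non-intrusive rates were not known for noise-free maps, even for $k=0$. Theorem \ref{thm:field} treats random field inputs.

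The main new tool is Proposition \ref{prop:mask}. It constructs a random function of bounded $C^s$ norm that converts exact values and derivatives at random points into observations with independent noise. The construction accounts for sample points that are unusually close together.

\subsection{Notation and Assumptions}

Let $\nu=\mathcal N(0,\mathcal C)$ be a known nondegenerate Gaussian measure on $\R^d$. Let $P$ be a fixed projector of rank $r\ge1$ that is orthogonal in the $\mathcal C^{-1}$ inner product, so that $Pm$ and $(I-P)m$ are independent. Both the KLE projector and the AS projector of \cite{Zahm} have this property. For integers $s\ge1$ and $0\le k\le s$, put
\[
D=d-r,\qquad \kappa=s-k .
\]
The class $\mathcal F^s$ consists of all $C^s$ maps $q:\R^d\to\R^{d_Q}$ with $|q(0)|\le1$ whose derivatives of orders $1,\dots,s$ have operator norm at most one everywhere. The case $s=1$ corresponds to the Lipschitz, differentiable maps considered in \cite{source}. We write $\mathcal J^kq(m)$ for the value of $q$ at $m$ together with its derivatives up to order $k$.

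Positive constants $c,C$ may change from line to line. Unless stated otherwise they may depend on $d,r,s,k,\mathcal C$, but not on $N$, $q$ or $d_Q$. The notation $A\asymp B$ means $cB\le A\le CB$.

\section{Estimating Input Reduction Errors from Training Data}

This section defines the estimation problem and states the main results. Proofs are collected in the appendix.

\subsection{Two errors and two kinds of data}

The squared \emph{truncation error} and squared \emph{optimal ridge error} are
\[
\Et(q)=\|q-q\circ P\|_{L^2_\nu}^2,\qquad
\Eo(q)=\big\|q-\E_\nu[q\mid Pm]\big\|_{L^2_\nu}^2 .
\]
The second is the minimum of $\|q-g\circ P\|^2_{L^2_\nu}$ over measurable $g$. It determines the quantity $\zeta_r$ in the ResNet approximation bound \cite[Theorem 1]{source}. For an orthonormal output basis $\Phi_r$, the least admissible $\zeta_r^2$ is
\[
\|(I-\Phi_r\Phi_r^T)q\|^2_{L^2_\nu}+\Eo(\Phi_r^Tq),
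\]
and the first term is an ordinary expectation.

A non-intrusive estimator is a possibly randomized function of the data $\{(m_i,\mathcal J^kq(m_i))\}_{i=1}^N$, where the $m_i\sim\nu$ are independent. For $\mathcal E\in\{\Et,\Eo\}$, its best worst-case accuracy is
\[
R_N(\mathcal E)=\inf_{\widehat{\mathcal E}}\ \sup_{q\in\mathcal F^s}\ \E\big|\widehat{\mathcal E}-\mathcal E(q)\big| .
\]
We define $R^{\mathrm{int}}_N(\mathcal E)$ in the same way for intrusive estimators, which may choose their $N$ evaluation points adaptively and at random. Clearly $R_N^{\mathrm{int}}\le R_N$.

\subsection{Finite-dimensional inputs}

Define the effective sample size $N_*=N^{1+2\kappa/d}$ and the four rates
\begin{equation}\label{eq:rates}
\begin{aligned}
\delta_0(N)&=N^{-1/2-s/d}, &\qquad \delta_1(N)&=N_*^{-4s/(r+4\kappa)},\\
\delta_2(N)&=N_*^{-s/(D+2\kappa)}, & \delta_3(N)&=N_*^{-4s/(d+4\kappa)} .
\end{aligned}
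\end{equation}

\begin{theorem}[Minimax rates for input reduction errors]\label{thm:finite}
Suppose $d-r>2s$. Then, as $N\to\infty$,
\begin{align}
R_N(\Eo)&\asymp\delta_0(N)+\delta_1(N),\label{eq:main-opt}\\
R_N(\Et)&\asymp\delta_2(N)+\delta_3(N),\label{eq:main-tr}\\
R_N^{\mathrm{int}}(\Eo)\asymp R_N^{\mathrm{int}}(\Et)&\asymp\delta_0(N).\label{eq:main-int}
\end{align}
The lower bounds hold already for scalar maps.
\end{theorem}

See \ref{app:upper} and \ref{app:lower} for the proof. Since $D>2s$, the exponent of $N^{-1}$ in $\delta_2$ satisfies
\begin{equation}\label{eq:compare}
\frac sd+\frac rd\cdot\frac{s}{D+2\kappa}<\frac{s+r/2}{d}<\frac12+\frac sd<1 .
\end{equation}
Thus chosen evaluations always give a polynomial improvement for $\Et$. For $\Eo$, comparing exponents shows that $\delta_1\le\delta_0$ exactly when
\begin{equation}\label{eq:threshold}
r\le 4s+4k\,\frac{d-2s}{d+2s}.
\end{equation}
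In this range, and only in this range, training data attain the intrusive rate. For Lipschitz maps with $d\ge14$, the range is $r\le4$ with values alone and $r\le7$ with Jacobians. Table \ref{tab} lists the exponents for this class.

The truncation error has a transition of its own: $\delta_3$ dominates $\delta_2$ exactly when $r>3D+4\kappa$. Beyond that point, retaining more inputs does not improve the estimation rate.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Data & $\Eo$ & $\Et$\\ \hline
Random values & $(1+\frac2d)\min\{\frac12,\frac4{r+4}\}$ & $(1+\frac2d)\min\{\frac1{D+2},\frac4{d+4}\}$\\
With Jacobians & $\min\{\frac12+\frac1d,\frac4r\}$ & $\min\{\frac1D,\frac4d\}$\\
Chosen points & $\frac12+\frac1d$ & $\frac12+\frac1d$\\ \hline
\end{tabular}
\caption{The exponent $a$ of the minimax risk $N^{-a}$ for $s=1$ and $D=d-r\ge3$.}
\label{tab}
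\end{table}

\subsection{Random field inputs}

The constants in Theorem \ref{thm:finite} depend on $d$, which for a discretized PDE grows with the mesh. We therefore also consider $\nu=\mathcal N(0,\mathcal C)$ on an infinite-dimensional separable Hilbert space. Here $\mathcal C$ is trace class with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and $\mathcal F^s$ is defined using Fr\'echet derivatives.

\begin{theorem}[Rates for random field inputs]\label{thm:field}
Let $P$ be the KLE projector of fixed rank $r$, and put $a=\min\{1/2,\,4s/(r+4\kappa)\}$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ and all large $N$,
\[
c_\eta N^{-a-\eta}\le R_N(\Eo)\le CN^{-a},\qquad R_N(\Et)\ge c_\eta N^{-\eta}.
\]
The constant $C$ depends only on $r$, $s$ and an upper bound for $\operatorname{tr}\mathcal C$. The upper bound also holds in every finite input dimension.
\item[(ii)] If $\lambda_j\asymp j^{-\beta}$ with $\beta>1$, then for all large $N$,
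\[
R_N(\Et)\ge c\,(\log N)^{-s(\beta-1)/2}.
\]
For $s=1$ and $k\in\{0,1\}$, there is an upper bound of the same order.
\end{enumerate}
\end{theorem}

See \ref{app:field} for the proof. The planar covariance $(\delta I-\gamma\Delta)^{-2}$ used in \cite{source} has $\beta=2$. For Lipschitz maps and fixed rank, estimating $\Et$ to accuracy $\epsilon$ therefore takes $\exp(\Theta(\epsilon^{-2}))$ training samples in the worst case, with or without Jacobians. By comparison, $O(\epsilon^{-2})$ pairs $(q(m_i),q(Pm_i))$ suffice. This is a precise form of the assertion in \cite{source}. The same training data estimate $\Eo$ at an algebraic rate independent of the mesh. With Jacobians, that rate is $N^{-1/2}$ for every $r\le8$.

\section{Overview of the Estimators and Hard Instances}

In this section we state the two propositions behind Theorem \ref{thm:finite}. After a linear change of variables, the input is a standard Gaussian vector $z=(x,y)\in\R^r\times\R^D$ and $P(x,y)=(x,0)$. This changes derivative bounds by a constant factor. Since both functionals are quadratic, it does not affect the rates.

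\subsection{Step 1: Estimating two bilinear forms}

With $y'$ an independent copy of $y$, we have
\begin{equation}\label{eq:expand}
\begin{aligned}
\Eo(q)&=\E|q(x,y)|^2-\E[q(x,y)\cdot q(x,y')],\\
\Et(q)&=\E|q(x,y)|^2-2\E[q(x,0)\cdot q(x,y)]+\E|q(x,0)|^2 .
\end{aligned}
\end{equation}
A partition of unity reduces these terms to two forms on the torus $\T^d=(\R/2\pi\Z)^d$, equipped with normalized measure:
\[
B(f,g)=\int f(x,y)\cdot g(x,y')\,dx\,dy\,dy',\qquad
B_0(f,g)=\int f(x,0)\cdot g(x,y)\,dx\,dy .
\]
Let $\mathcal B^s$ be the set of $C^s$ maps $\T^d\to\R^{d_Q}$ whose partial derivatives of orders $0,\dots,s$ are bounded by one.

\begin{proposition}[Estimation on the torus]\label{prop:torus}
Suppose $D>2s$ and $f,g\in\mathcal B^s$. Observe $\mathcal J^kf$ and $\mathcal J^kg$ at $2n$ uniform points each, all independent. Then $B(f,g)$ and $B_0(f,g)$ can be estimated with expected absolute errors at most
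\[
C\big(\delta_0(n)+\delta_1(n)\big)\quad\text{and}\quad C\big(\delta_2(n)+\delta_3(n)\big),
\]
respectively. With $2n$ chosen points for each map, both errors can be made at most $C\delta_0(n)$.
\end{proposition}

See \ref{app:torus} for the proof. Half of the data produce a pilot approximation. The other half estimate the Fourier coefficients of its residual, using values at low frequencies and derivatives at high frequencies. For $B_0$, low frequencies in $x$ require finer resolution in $y$ than high frequencies do, so the two cutoffs are coupled.

\subsection{Step 2: Hiding a signal in noise-free data}

In any dimension, let $\phi$ denote a fixed smooth function with $0\le\phi\le1$, compactly supported in $\{|z|_\infty<1/2\}$ and equal to one on $\{|z|_\infty\le1/4\}$. Put $b=N^{-1/d}$, $b_l=2^{-l}b$ and $\Gamma_l=(b_l/2)\Z^d\cap[-2,2]^d$. For a small fixed $\varepsilon>0$, define the \emph{mask}
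\begin{equation}\label{eq:mask}
\Xi(z)=\sum_{l\ge0}2^{-\varepsilon l}b_l^s\sum_{w\in\Gamma_l}\sum_{|\alpha|\le k}
\xi_{l,w,\alpha}\Big(\frac{z-w}{b_l}\Big)^{\alpha}\phi\Big(\frac{z-w}{b_l}\Big).
\end{equation}
The coefficients $\xi_{l,w,\alpha}$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. At each level the supports have bounded overlap. Hence every realization converges in $C^s$, with $\|\Xi\|_{C^s}\le C$ and $\|\Xi\|_\infty\le Cb^s$. Also $\E\,\Xi=0$.

Fix $C_0$. We call a scalar $C^s$ function $f$ an \emph{$h$-signal} if it is supported in $[-1,1]^d$ and $|\partial^\alpha f|\le C_0h^{s-|\alpha|}$ for $|\alpha|\le s$. We write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance.

\begin{proposition}[The mask acts as independent noise]\label{prop:mask}
Suppose $D>2s$. Fix $c_1,C_1>0$, and take $\varepsilon$ sufficiently small. Let $N^{-C_1}\le h\le b$, and let $q=q_0+\Xi+f$, where $q_0$ is known and $f$ is an $h$-signal.

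Conditionally on the sample points $z_i=(x_i,y_i)$, the data can be generated from independent vectors $Y_1,\dots,Y_N$ by a randomization that does not depend on $f$. The law of $Y_i$ depends on $f$ only through $\mathcal J^kf(z_i)$. Its laws under any two $h$-signals have $H^2\le C\tau_i$, where $\tau_i$ depends only on the sample points and
\begin{equation}\label{eq:tau1}
\E[\tau_i\mid z_i]\le C(h/b)^{2\kappa}.
\end{equation}
If in addition
\begin{equation}\label{eq:sep}
h^D\le N^{-c_1}(h/b)^{4\kappa},
\end{equation}
then for $i\ne j$,
\begin{equation}\label{eq:tau2}
\E[\tau_i\tau_j\mid z_i,x_j]\le C(h/b)^{4\kappa}.
\end{equation}
\end{proposition}

See \ref{app:mask} for the proof. Each sample carries information of order at most $(h/b)^{2\kappa}$ about the signal, on average. This explains the rates in \eqref{eq:rates}:
\begin{itemize}
\item Whether oscillations of wavelength $h$ are coherent in $y$ changes $\Eo$ by order $h^{2s}$. Only the roughly $N^2h^r$ pairs with nearby $x$ can detect this, which leads to $\delta_1$.
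\item A bump of width $h$ along $y=0$ changes $\Et$ by order $h^s$. Only about $Nh^D$ samples meet it, which leads to $\delta_2$.
\item Whether oscillations near $y=0$ agree in sign with those away from it changes $\Et$ by order $h^{2s}$. Only about $N^2h^d$ pairs can compare them, which leads to $\delta_3$.
\end{itemize}

\section{Conclusion}

For Gaussian inputs with $d-r>2s$, we have found the optimal rates for estimating two squared input reduction errors from training data. Additional evaluations always improve the rate for the truncation error. They are unnecessary for the optimal ridge error in the range \eqref{eq:threshold}. For random fields, only the latter error admits an algebraic non-intrusive rate.

These results concern worst-case absolute accuracy at fixed rank. They measure data rather than computation, and our pilot approximation is not designed to be efficient. The upper bounds apply to an AS basis computed from a separate batch. The lower bounds concern a basis fixed in advance, as with KLE, and do not impose that it is the exact active subspace of the unknown map. We have not treated $d-r\le2s$, or proved a matching logarithmic upper bound in Theorem \ref{thm:field}(ii) for $s>1$.

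\appendix

\section{Analysis}

\subsection{Proof of Proposition \ref{prop:torus}}\label{app:torus}

In this subsection $b=n^{-1/d}$, $n_*=nb^{-2\kappa}$ and $\delta_i=\delta_i(n)$. We may assume that $n$ is large, since both forms are bounded on $\mathcal B^s$.

\paragraph{Pilot approximation}
Fix a sequence in $\mathcal B^s$ that is dense in the uniform norm. Let $\bar f$ be its first member that agrees with $f$ to within $b^s$ at the first $n$ sample points. We claim that $u=f-\bar f$ satisfies
\begin{equation}\label{eq:pilot}
\E|\partial^\alpha u(z)|^2\le Cb^{2(s-|\alpha|)}\qquad(z\in\T^d,\ |\alpha|\le s).
\end{equation}
The case $|\alpha|=s$ is immediate. For $|\alpha|<s$, choose a unisolvent set for polynomials of degree less than $s$ in the open unit ball, and surround its points by small balls. By continuity, the coefficients of such a polynomial are bounded by a constant times its largest value at any selection of one point from each ball. Taking inner products with unit vectors gives the same bound for vector-valued polynomials.

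Scale the balls by $\rho\in[b,1]$ and translate them by $z$. With probability at least $1-Ce^{-cn\rho^d}$, each contains a sample. At these samples the Taylor polynomial of $u$ about $z$, of degree $s-1$, has size at most $b^s+C\rho^s$. Therefore
\[
\mathbb P\big(|\partial^\alpha u(z)|>C\rho^{s-|\alpha|}\big)\le Ce^{-c(\rho/b)^d}.
\]
Integrating this bound, and using $|\partial^\alpha u|\le2$, proves \eqref{eq:pilot}. Construct $\bar g$ in the same way.

\paragraph{Chosen points}
Draw $n$ new uniform triples $(x,y,y')$. Add to $B(\bar f,\bar g)$ the average of
\[
f(x,y)\cdot g(x,y')-\bar f(x,y)\cdot\bar g(x,y').
\]
The result is conditionally unbiased. By \eqref{eq:pilot}, its mean squared error is at most $Cb^{2s}/n=C\delta_0^2$. Setting $y=0$ gives the estimator for $B_0$.

\paragraph{Fourier coefficients}
Write $f_j$, $j\in\Z^d$, for the Fourier coefficients of $f$, and put $\langle j\rangle=\max\{1,|j|\}$. Estimate $f_j$ by adding to $\bar f_j$ the average, over the second $n$ points, of
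\[
\begin{cases}
u(z)e^{-\mathrm ij\cdot z},& |j|\le1/b,\\
(\mathrm ij_t)^{-k}\,\partial_t^ku(z)\,e^{-\mathrm ij\cdot z},& |j|>1/b .
\end{cases}
\]
Here $t=t(j)$ is an index maximizing $|j_t|$. Integration by parts shows that the estimate is conditionally unbiased. Denote its error by $e_j$, and set
\begin{equation}\label{eq:sigma}
\sigma_j^2=\frac{b^{2s}}{n}\max\{1,b|j|\}^{-2k}
\le\min\big\{\delta_0^2,\ n_*^{-1}\langle j\rangle^{-2k}\big\}.
\end{equation}

Let $(a_j)$ be a finitely supported deterministic family of scalars or vectors; in the vector case, products below are dot products. Given the pilot, $\sum a_je_j$ is a centered average of $n$ independent copies of $A_0u+\sum_{t=1}^dA_t\partial_t^ku$. The $A_t$ are deterministic trigonometric polynomials. By Parseval's identity,
\[
\|A_0\|_2^2=\sum_{|j|\le1/b}|a_j|^2,\qquad
\sum_{t=1}^d\|A_t\|_2^2\le C\sum_{|j|>1/b}|j|^{-2k}|a_j|^2 .
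\]
The pointwise bound \eqref{eq:pilot} now gives
\begin{equation}\label{eq:linear}
\E\Big|\sum_ja_je_j\Big|^2\le C\sum_j\sigma_j^2|a_j|^2 .
\end{equation}
The corresponding errors $e'_j$ for $g$ are independent of the $e_j$. Applying \eqref{eq:linear} first conditionally on $e'$, and then to $e'$, gives
\begin{equation}\label{eq:bilinear}
\E\Big|\sum_{j,j'}K_{jj'}\,e_j\cdot e'_{j'}\Big|^2
\le C\sum_{j,j'}\sigma_j^2\sigma_{j'}^2|K_{jj'}|^2
\end{equation}
for every finitely supported scalar array $K$.

Each estimator below is the real part of a finite bilinear sum, evaluated at the estimated coefficients. Its error consists of a deterministic bias, two linear terms controlled by \eqref{eq:linear}, and a bilinear term controlled by \eqref{eq:bilinear}. From now on we write frequencies as $(j,l)\in\Z^r\times\Z^D$.

\paragraph{The form $B$}
Put $\delta=\delta_0+\delta_1$ and $J=\delta^{-1/(2s)}$, so that $J^{r+4\kappa}\le n_*^2$. Use the sum
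\[
\sum_{|j|\le J}f_{(j,0)}\cdot g_{(-j,0)} .
\]
By Cauchy--Schwarz and the $H^s$ bounds on $f$ and $g$, its bias is at most $CJ^{-2s}=C\delta$. The linear terms have second moments at most $C\delta_0^2$. The bilinear term has second moment at most
\[
Cn_*^{-2}\sum_{|j|\le J}\langle j\rangle^{-4k}.
\]
If $r>4k$, this is at most $Cn_*^{-2}J^{r-4k}\le CJ^{-4s}=C\delta^2$. Otherwise it is at most $Cn^{-2}\log n\le C\delta_0^2$, because $d>2s$.

\paragraph{The form $B_0$}
Put $\delta=\delta_2+\delta_3$ and $J=\delta^{-1/(2s)}$, so that
\begin{equation}\label{eq:J}
J^{2(D+2\kappa)}\le n_*,\qquad J^{d+4\kappa}\le n_*^2 .
\end{equation}
For $\mu\in\{1,2,4,\dots\}\cap[1,J]$, define
\[
S_\mu=\{j\in\Z^r:\mu\le\langle j\rangle<2\mu\},\quad
w_\mu=\min\{\mu,J/\mu\}^{1/(2d)},\quad L_\mu=\frac{J^2w_\mu}{\mu}.
\]
Then $J\le L_\mu\le J^2$ and $\sum_\mu w_\mu^{-s}\le C$. Fix $\chi\in C_c^\infty(\R^D)$ equal to one near the origin, and use the sum
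\[
\sum_\mu\sum_{j\in S_\mu}\sum_{l}\chi(l/L_\mu)\,f_{(j,l)}\cdot g_{(-j,0)} .
\]

The multiplier $\chi(l/L)$ acts by convolution in $y$ with a rescaled Schwartz function of integral one, whose moments of positive order vanish. By Taylor's theorem it changes $f$ by at most $CL^{-s}$, uniformly. Also $\sum_{j\in S_\mu}|g_{(-j,0)}|^2\le C\mu^{-2s}$. The omitted $j$ have $|j|>J$, and both $f(\cdot,0)$ and $\int g(\cdot,y)dy$ are bounded in $C^s$. The bias is therefore at most
\[
CJ^{-2s}+C\sum_\mu(L_\mu\mu)^{-s}
=CJ^{-2s}\Big(1+\sum_\mu w_\mu^{-s}\Big)\le C\delta .
\]

Since $D>2k$, we have $\sum_l|\chi(l/L)|^2\langle l\rangle^{-2k}\le CL^{D-2k}$. By \eqref{eq:J}, the term linear in $e$ thus has second moment at most $Cn_*^{-1}J^{2(D-2k)}\le C\delta^2$. The coefficients of the term linear in $e'$ have squared $\ell^2$ norm at most $C+C\sum_\mu L_\mu^{-2s}\le C$. Its second moment is at most $C\delta_0^2\le C\delta^2$, by \eqref{eq:compare}.

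The bilinear term has second moment at most
\[
C\sum_\mu v(\mu)\,w_\mu^{D-2k},\qquad
v(\mu)=n_*^{-2}\mu^{r-2k}(J^2/\mu)^{D-2k}.
\]
By \eqref{eq:J}, $v(1)\le\delta^2/n_*\le\delta^2/J$ and $v(J)\le\delta^2$. Since $v$ is a multiple of a power of $\mu$, it follows that $v(\mu)\le\delta^2\mu/J$ throughout $[1,J]$. Finally, $w_\mu^{D-2k}\le(J/\mu)^{1/2}$, so the dyadic sum is at most $C\delta^2$. \qed

\subsection{Proof of Theorem \ref{thm:finite}: upper bounds}\label{app:upper}

Choose $\psi\in C_c^\infty((-1,1)^r)$ and $\vartheta\in C_c^\infty((-1,1)^D)$ with
\[
\sum_{u\in\Z^r}\psi(x-u)^2=1,\qquad\sum_{v\in\Z^D}\vartheta(y-v)=1 .
\]
In particular $\vartheta(0)=1$. Let $\gamma_r,\gamma_D$ be the standard Gaussian densities, and set
\[
f_{u,v}(x,y)=\psi(x-u)\gamma_r(x)^{1/2}\,\vartheta(y-v)\gamma_D(y)\,q(x,y).
\]
Periodize this function from the cube $(u,v)+[-\pi,\pi]^d$. Up to known constant factors, the two cross terms in \eqref{eq:expand} equal
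\[
\sum_{u,v,v'}B(f_{u,v},f_{u,v'})\qquad\text{and}\qquad\sum_{u,v'}B_0(f_{u,0},f_{u,v'}).
\]
The other terms have the same representations with the pair $(q,q)$ replaced by $(|q|^2,1)$. The required derivatives of all these functions can be computed from $\mathcal J^kq$.

Index a summand by $w=(u,v,v')$, with $v=0$ for $B_0$. The derivatives of $q$ and $|q|^2$ up to order $s$ grow at most polynomially. Hence the two functions in a summand have known $C^s$ bounds whose product is at most
\[
M_w=Ce^{-|w|^2/2+C|w|}.
\]
On either period cube, rejection sampling turns a Gaussian sample into a uniform one with acceptance probability
\[
p_w=c\,e^{-|w|^2/2-C|w|}.
\]

Use half of the data for each function, and put $n_w=\lfloor Np_w/16\rfloor$. If $n_w\ge1$ and each half yields at least $2n_w$ accepted points, apply Proposition \ref{prop:torus}. Otherwise estimate the summand by zero. The probability of too few acceptances is at most $2e^{-cn_w}$.

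Each rate in Proposition \ref{prop:torus} has order $n^{-a}$ with $a<1$, by \eqref{eq:compare}. The summand therefore has expected error at most $CM_w(1+n_w)^{-a}\le CM_w(Np_w)^{-a}$. Since $a<1$,
\[
\sum_wM_wp_w^{-a}\le C\sum_we^{-(1-a)|w|^2/2+C|w|}<\infty .
\]
The triangle inequality proves the upper bounds in \eqref{eq:main-opt} and \eqref{eq:main-tr}. Different summands may reuse the same data, and only finitely many estimates are nonzero.

For \eqref{eq:main-int}, assign $\lfloor c'Np_w\rfloor$ chosen evaluations to summand $w$. Since $\sum p_w<\infty$, the total is at most $N$ for small $c'$. The same summation applies. \qed

\subsection{Proof of Proposition \ref{prop:mask}}\label{app:mask}

Condition on the sample points, which are almost surely distinct. Put
\[
p=2\kappa+2\varepsilon,\qquad
\rho_i=\min\big\{b,\ \min_{j\ne i}|z_i-z_j|_\infty\big\},\qquad
\tau_i=\min\big\{1,(h/b)^{2\kappa}(b/\rho_i)^p\big\}.
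\]
We take $\varepsilon$ small enough that $p<d$ and $2p\ne D$.

\paragraph{Reduction to independent noise}
For $z_i\in[-1,1]^d$, choose $l$ with $\rho_i/2<b_l\le\rho_i$, and $w\in\Gamma_l$ with $|z_i-w|_\infty\le b_l/4$. The support of $\phi((\cdot-w)/b_l)$ contains no other sample. At $z_i$ this cutoff equals one and all its derivatives vanish. Thus the vector $\xi^{(i)}=(\xi_{l,w,\alpha})_{|\alpha|\le k}$ affects only observation $i$, and distinct samples select disjoint sets of coefficients.

The map from the coefficients of a polynomial of degree at most $k$ to its derivatives at a point of $[-1/4,1/4]^d$ is invertible, with uniformly bounded inverse. Adding $f$ therefore has the same effect on observation $i$ as shifting $\xi^{(i)}$ by a vector $\theta_i(f)$. This vector is linear in $\mathcal J^kf(z_i)$ and satisfies
\[
|\theta_i(f)|\le C2^{\varepsilon l}\max_{0\le t\le k}(h/b_l)^{s-t}.
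\]
Set $Y_i=\xi^{(i)}+\theta_i(f)$. For samples outside $[-1,1]^d$, set $Y_i=0$. The data are determined by the $Y_i$ and the unselected coefficients. The latter are independent of the $Y_i$, and their law does not involve $f$.

The square root of the density of $\xi^{(i)}$ is Lipschitz and compactly supported. Two shifts $\theta,\theta'$ therefore give $H^2\le C\min\{1,|\theta-\theta'|^2\}$. If $b_l\ge h$, the maximum above equals $(h/b_l)^\kappa$, and $H^2\le C\tau_i$. If $b_l<h$, then $\tau_i\ge c$, so the same bound holds.

\paragraph{Moment bounds}
Let $W(z)=(b/|z|_\infty)^p\,\mathbf 1_{\{|z|_\infty<b\}}$. Since $p<d$ and $Nb^d=1$, we have $N\,\E W(z-z_j)\le C$ for every fixed $z$. Also
\begin{equation}\label{eq:W}
(b/\rho_i)^p\le1+\sum_{j\ne i}W(z_i-z_j).
\end{equation}
This proves \eqref{eq:tau1}.

For \eqref{eq:tau2}, the case $\kappa=0$ follows from $\tau_i\le1$, so assume $\kappa\ge1$. Multiply \eqref{eq:W} for $i=1$ and $i=2$, and condition on $z_1,z_2$. Terms involving two different further samples factor by independence. For a shared sample $z_j$, one of its distances to $z_1,z_2$ is at least $|z_1-z_2|_\infty/2$, so
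\[
W(z_1-z_j)W(z_2-z_j)\le\Big(\frac{2b}{|z_1-z_2|_\infty}\Big)^p\big(W(z_1-z_j)+W(z_2-z_j)\big).
\]
Writing $t=b/h$, we obtain
\[
\E[\tau_1\tau_2\mid z_1,z_2]\le Ct^{-4\kappa}
+C\min\big\{1,\ t^{-4\kappa}(b/|y_1-y_2|_\infty)^{2p}\big\}.
\]
Now integrate over $y_2$, whose density is bounded. If $2p<D$, the last term contributes at most $Ct^{-4\kappa}$. If $2p>D$, it contributes at most
\[
C\big(bt^{-2\kappa/p}\big)^D=Ch^D\,t^{2\varepsilon D/p}.
\]
Since $t\le N^{C_1}$, condition \eqref{eq:sep} bounds this by $Ct^{-4\kappa}$ when $\varepsilon$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:finite}: lower bounds}\label{app:lower}

All maps in this subsection are scalar and have $C^s$ norms bounded independently of $N$. Division by a fixed constant places them in $\mathcal F^s$.

\paragraph{The rate $\delta_0$ for chosen points}
Place between $2N$ and $CN$ disjoint bumps $u_i=\eta^s\phi((\cdot-w_i)/\eta)$ in $[1,2]^d$, where $\eta\asymp N^{-1/d}$. Let
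\[
q(x,y)=\phi(y)+\sum_i\omega_iu_i(x,y),
\]
with independent uniform signs $\omega_i$. On $[1,2]^d$ we have $q-q\circ P=-1+O(\eta^s)$ and $q-\E[q\mid x]=-\E\phi(y)+O(\eta^s)$. The bumps vanish on $y=0$. Hence, for large $N$, changing any sign from $-1$ to $1$ decreases either functional $\mathcal E$ by at least $2\Delta$, where $\Delta\asymp\eta^{s+d}$.

Condition on the internal randomness of an algorithm and on its $N$ observations. At least $N$ signs remain unseen, and they are independent and uniform. Let $S$ be their sum. Then $-\mathcal E-\Delta S$ is nondecreasing in these signs. Harris's inequality says that nondecreasing functions of independent variables are nonnegatively correlated. Since $\E\operatorname{sgn}S=0$ and the estimate is now fixed,
\[
\E|\widehat{\mathcal E}-\mathcal E|
\ge\E\big[(\widehat{\mathcal E}-\mathcal E)\operatorname{sgn}S\big]
\ge\Delta\,\E|S|\ge c\Delta\sqrt N\ge c\delta_0 .
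\]
This proves \eqref{eq:main-int} and the bound $R_N(\Eo)\ge c\delta_0$.

\paragraph{Comparison of priors}
For the other rates we use the following standard reduction \cite{Tsybakov}. Suppose two priors on $q$ give data laws at total variation distance at most $1/4$. Suppose also that the prior means of $\mathcal E(q)$ differ by at least $\Delta$, and that both prior variances are $o(\Delta^2)$. Then $R_N(\mathcal E)\ge c\Delta$. Indeed, compare an estimate with the midpoint of the two means. The two error probabilities of this test sum to at least $3/4$. By Chebyshev's inequality, outside an event of probability $o(1)$, a testing error forces an estimation error of at least $\Delta/4$.

The next lemma bounds the total variation distance.

\begin{lemma}\label{lem:signs}
Suppose that, given signs $\omega_i$, finitely many blocks of observations are independent with densities $p_i^{\omega_i}$. Put $H_i^2=H^2(p_i^+,p_i^-)$. Let $Q_0$ be the joint law when the signs are independent and uniform. Partition the blocks into groups. Let $Q_1$ be the law when each group receives an independent uniform sign, and each $\omega_i$ is a prescribed multiple $\pm1$ of its group's sign. Then
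\[
\mathrm{TV}(Q_0,Q_1)^2\le C\sum_{\substack{i<j\\ \text{in the same group}}}H_i^2H_j^2 .
\]
\end{lemma}

\begin{proof}
Let $U_i=(p_i^+-p_i^-)/(p_i^++p_i^-)$. Under $Q_0$ these variables are independent and centered, and $\E U_i^2\le H_i^2$. The likelihood ratio $dQ_1/dQ_0$ is a sum of terms $\pm\prod_{i\in I}U_i$, over the sets $I$ that meet every group in an even number of blocks. These terms are orthogonal, and each such $I$ is a disjoint union of pairs within groups. Thus
\[
\chi^2(Q_1,Q_0)\le\prod_{\text{pairs within groups}}(1+H_i^2H_j^2)-1\le e^\Sigma-1,
\]
where $\Sigma$ is the sum in the statement. Use $\mathrm{TV}^2\le\min\{1,\chi^2\}$.
\end{proof}

We apply the lemma to the vectors $Y_i$ of Proposition \ref{prop:mask}, conditionally on the sample points. The squared Hellinger distance of a block is at most the sum of those of its members. We then average over the sample points using Jensen's inequality.

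\paragraph{Prior variances}
For a function of independent variables, the variance is at most the sum of the squared maximal changes caused by replacing one variable. Suppose $|q|\le M$ and $|q+u|\le M$. Expanding the squares gives
\begin{equation}\label{eq:change}
\begin{aligned}
|\Eo(q+u)-\Eo(q)|&\le CM\,\E|u|,\\
|\Et(q+u)-\Et(q)|&\le CM\,(\E|u|+\E|u\circ P|).
\end{aligned}
\end{equation}
Level $l$ of the mask has $O(b_l^{-d})$ terms, each with $\E|u|\le Cb_l^{s+d}$. Only $O(b_l^{-r})$ of them meet $y=0$, and these have $\E|u\circ P|\le Cb_l^{s+r}$. For bounded $M$, the mask therefore contributes to the variance bound at most
\begin{equation}\label{eq:maskvar}
Cb^{2s+d}=C\delta_0^2\quad\text{for }\Eo,\qquad
Cb^{2s+r}=o(\delta_2^2)\quad\text{for }\Et .
\end{equation}
The last relation follows from \eqref{eq:compare}.

Below, $c_0$ is a sufficiently small fixed constant, and $N$ is large in terms of $c_0$. Each choice of $h$ satisfies $N^{-C_1}\le h\le b$, with $C_1$ independent of $c_0$. We write $\phi_v=\phi((\cdot-v)/h)$. The indices $v$ and $v'$ range over $h\Z^r\cap[-\frac12,\frac12]^r$ and $h\Z^D\cap[-\frac12,\frac12]^D$, respectively. All signs are independent of the mask.

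\paragraph{The rate $\delta_1$}
We need only treat the case $\delta_0=o(\delta_1)$, in which $r>4s$ by \eqref{eq:threshold}. Put $h=c_0N_*^{-2/(r+4\kappa)}$ and
\[
q=\Xi+f,\qquad f(x,y)=h^s\sum_{v,v'}\omega_{v,v'}\phi_v(x)\phi_{v'}(y).
\]
Under the first prior the $\omega_{v,v'}$ are independent uniform signs. Under the second, $\omega_{v,v'}=\omega_v$, with independent uniform signs $\omega_v$.

The norm $\|f\|_{L^2_\nu}$ does not depend on the signs. The prior mean of $\|\E[f\mid x]\|_{L^2_\nu}^2$ is $O(h^{2s+D})$ under the first prior and of order $h^{2s}$ under the second. Since the mask is independent and centered, the means of $\Eo(q)$ differ by at least $ch^{2s}$.

We have $|q|\le Cb^s$. By \eqref{eq:change}, replacing all the signs with a given $v$ changes the functional by at most $Cb^sh^{s+r}$. There are $O(h^{-r})$ values of $v$, so the signs contribute at most
\begin{equation}\label{eq:signvar}
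Cb^{2s}h^{2s+r}=o(h^{4s})
\end{equation}
to the variance bound. Together with \eqref{eq:maskvar}, this shows that both variances are $o(h^{4s})$.

Our choice of $h$ gives $N^2h^r(h/b)^{4\kappa}=c_0^{r+4\kappa}$. Condition \eqref{eq:sep} therefore holds if $N^2h^d$ decays as a power of $N$. It does, because $d+2\kappa>r+4\kappa$. Apply Lemma \ref{lem:signs} with a block for each $(v,v')$ and a group for each $v$. Two samples lie in the same group with probability at most $Ch^r$. Dropping the restrictions on their $y$ coordinates and using \eqref{eq:tau2}, we get
\[
\mathrm{TV}^2\le CN^2h^r(h/b)^{4\kappa}=Cc_0^{r+4\kappa}.
\]
For small $c_0$, this proves $R_N(\Eo)\ge ch^{2s}\ge c\delta_1$.

\paragraph{The rate $\delta_2$}
Put $h=c_0N_*^{-1/(D+2\kappa)}$, $q_0(x,y)=\phi(y)$ and $f(x,y)=h^s\phi(x)\phi(y/h)$. Compare the priors $q_0+\Xi$ and $q_0+\Xi+f$. The means of $\Et$ differ by
\[
\Et(q_0+f)-\Et(q_0)\ge2h^s\,\E\big[\phi(x)(1-\phi(y))(1-\phi(y/h))\big]\ge ch^s .
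\]
Both variances are $o(h^{2s})$, by \eqref{eq:maskvar}. The law of $Y_i$ differs between the priors only if $|y_i|_\infty\le h/2$. Subadditivity of $H^2$ and \eqref{eq:tau1} give
\[
\mathrm{TV}^2\le CNh^D(h/b)^{2\kappa}=Cc_0^{D+2\kappa}.
\]
Hence $R_N(\Et)\ge ch^s\ge c\delta_2$.

\paragraph{The rate $\delta_3$}
We need only treat the case $\delta_2=o(\delta_3)$, in which $r>3D+4\kappa>2s$. Put $h=c_0N_*^{-2/(d+4\kappa)}$, and define two functions with disjoint supports,
\[
A_{\mathrm{near}}(y)=\phi(y/h),\qquad
A_{\mathrm{far}}(y)=\phi(y)\big(1-\phi(y/(2h))\big).
\]
Compare $\Xi+f^+$ with $\Xi+f^-$, where
\[
f^\pm(x,y)=h^s\sum_v\omega_v\phi_v(x)\big(A_{\mathrm{far}}(y)\pm A_{\mathrm{near}}(y)\big)
\]
and the $\omega_v$ are independent uniform signs. Since $A_{\mathrm{near}}(0)=1$ and $A_{\mathrm{far}}(0)=0$,
\[
\Et(f^-)-\Et(f^+)=4h^{2s}\,\E\Big[\sum_v\phi_v(x)^2\Big]\,\E A_{\mathrm{far}}(y)\ge ch^{2s}.
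\]
This is also the difference of the prior means. The bound \eqref{eq:signvar} applies again, and with \eqref{eq:maskvar} it shows that both variances are $o(h^{4s})$.

Now $N^2h^d(h/b)^{4\kappa}=c_0^{d+4\kappa}$. Condition \eqref{eq:sep} holds if $N^2h^{d+D}$ decays as a power of $N$. It does, because $D>2\kappa$ implies $(d+2\kappa)(d+D)>d(d+4\kappa)$. For each $v$, form a group of two blocks, consisting of the samples in the supports of $\phi_vA_{\mathrm{near}}$ and $\phi_vA_{\mathrm{far}}$. Lemma \ref{lem:signs} compares each prior with the same reference prior, in which all blocks have independent signs.

A contributing pair of samples has $|y_i|_\infty\le h/2$ and $|x_i-x_j|_\infty\le h$. This event depends only on $(z_i,x_j)$ and has probability at most $Ch^{D+r}$. By \eqref{eq:tau2} and the triangle inequality,
\[
\mathrm{TV}^2\le CN^2h^d(h/b)^{4\kappa}=Cc_0^{d+4\kappa}.
\]
Thus $R_N(\Et)\ge ch^{2s}\ge c\delta_3$, which completes the proof. \qed

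\subsection{Proof of Theorem \ref{thm:field}}\label{app:field}

\paragraph{Part (i)}
For the lower bounds, restrict to maps of the first $d$ KLE coordinates, where $d>r+2s$ is fixed. The remaining coordinates are independent of these and carry no information, so Theorem \ref{thm:finite} applies. As $d\to\infty$, its exponent for $\Eo$ tends to $a$ and its exponent for $\Et$ tends to zero. Choose $d$ large in terms of $\eta$.

For the upper bound, let $x\in\R^r$ be the whitened retained coordinates, and put $g(x)=\E[q\mid x]$. Then $\Eo=\E|q|^2-\E|g|^2$. Since $|q(m)|\le1+|m|$, a sample average estimates the first term with error $CN^{-1/2}$.

The map $g$ is $C^s$, grows at most linearly, and has bounded derivatives of orders $1,\dots,s$. For $|\alpha|\le k$, the observation $\partial_x^\alpha q(m_i)$ has conditional mean $\partial^\alpha g(x_i)$ given $x_i$. Its conditional second moment is at most $C(1+|x_i|^2)$. All these bounds depend only on $r,s$ and a bound for $\operatorname{tr}\mathcal C$.

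Localize in $x$ alone, as in \ref{app:upper}, and normalize each localized function and its observations by the preceding bounds. Estimate the Fourier coefficients on $\T^r$ as in \ref{app:torus}, with zero pilot and $b=1$. The estimates are unbiased, and the same Parseval argument gives \eqref{eq:linear} and \eqref{eq:bilinear} with $\sigma_j^2=n^{-1}\langle j\rangle^{-2k}$. The calculation for $B$ then applies with $n_*=n$ and $\delta_0=n^{-1/2}$, giving error $Cn^{-a}$. Since $a<1$, the localized errors sum to at most $CN^{-a}$.

\paragraph{Part (ii)}
Put $y=(I-P)m$. We use the standard small-ball estimate
\begin{equation}\label{eq:smallball}
-\log\mathbb P(|y|\le\rho)\asymp\rho^{-2/(\beta-1)}\qquad(\rho\to0),
\end{equation}
and recall its proof. For large $t$,
\[
\mathbb P(|y|\le\rho)\le e^{t\rho^2}\prod_{j>r}(1+2t\lambda_j)^{-1/2}\le e^{t\rho^2-ct^{1/\beta}}.
\]
Taking $t^{1-1/\beta}=c/(2\rho^2)$ gives one direction. For the other, choose $n\asymp\rho^{-2/(\beta-1)}$ with $\sum_{j>n}\lambda_j\le\rho^2/4$. The coordinates beyond $n$ have squared norm at most $\rho^2/2$ with probability at least $1/2$. For $r<j\le n$, coordinate $j$ has square at most $\rho^2/(2n)$ with probability at least $c(j/n)^{\beta/2}$. The product of these probabilities is at least $e^{-Cn}$.

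For the lower bound, take $\rho=c_0(\log N)^{-(\beta-1)/2}$ and compare
\[
q_0(m)=\phi(|y|^2),\qquad q_1(m)=q_0(m)+\rho^s\phi(|y|^2/\rho^2).
\]
Both belong to a fixed multiple of $\mathcal F^s$, and
\[
\Et(q_1)-\Et(q_0)\ge2\rho^s\,\mathbb P(|y|\ge1)\ge c\rho^s .
\]
Their data coincide unless some $|y_i|\le\rho$. For small $c_0$, this event has probability at most $1/4$, by \eqref{eq:smallball}. Hence $R_N(\Et)\ge c\rho^s$.

For the upper bound with $s=1$, split the data in half. For each $m$ in the second half, let $m'$ be the point of the first half nearest to $Pm$. Estimate $\Et$ by the average of $|q(m)-q(m')|^2$. With $L=|m'-Pm|$, the Lipschitz bound gives
\[
\big||q(m)-q(m')|^2-|q(m)-q(Pm)|^2\big|\le L(2|y|+L).
\]

Take $\rho=C_2(\log N)^{-(\beta-1)/2}$, with $C_2$ so large that $\mathbb P(|y|\le\rho)\ge N^{-1/4}$. Suppose $|Pm|\le c_2\sqrt{\log N}$, with $c_2$ small. For large $N$, an independent sample $m_i$ then satisfies $|Pm_i-Pm|\le\rho$ with probability at least $c\rho^rN^{-1/4}\ge N^{-1/2}$. By independence of its retained and discarded parts, it lies within $2\rho$ of $Pm$ with probability at least $N^{-3/4}$. It follows that $\mathbb P(L>2\rho)\le CN^{-c}$.

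Since $L\le|m_1|+|m|$ has a bounded fourth moment, Cauchy--Schwarz gives $\E L^2\le C\rho^2$. The estimator therefore differs from the average of $|q(m)-q(Pm)|^2$ by at most $C\rho$ in expectation. That average has error $O(N^{-1/2})$, which proves the claim. \qed

\end{document}
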